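# Exact semidefinite programming in time polynomial in the shortest certificate over a given number field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite programs that are not strictly feasible can force numerical solvers to use exponentially many digits. We show that this cost is avoidable whenever the answer has a short facial reduction certificate over a given real number field $K$, such as $\mathbb Q$. For data in $K$, a deterministic algorithm computes the feasibility type and the exact optimal value, each in time polynomial in the input length and the length of its shortest certificate over $K$. We assume no Slater condition, bound on the singularity degree, or zero duality gap. Certificates can be short even when every feasible point has exponentially many digits. The algorithm alternates between well-posed semidefinite programs and lattice reduction. For rational data, we also give two conditions under which the field need not be supplied. Certificates over $K$ can be exponentially long or fail to exist, so these results do not place general semidefinite feasibility in P.

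## 1. Introduction

We consider the pair

$$\overline p=\inf\{\langle C,X\rangle : \langle A_i,X\rangle=b_i\ (i=1,\dots,m),\ X\succeq0\},\tag{SDP-P}$$

$$\overline d=\sup\Big\{b^Ty : S=C-\sum_{i=1}^m y_iA_i\succeq0\Big\},\tag{SDP-D}$$

where all matrices are symmetric of order $n$. We use the usual normalization:

**(A1)** $A_1,\dots,A_m$ are linearly independent.

Hauenstein, Liddell, McPherson, and Zhang [8] solve such pairs without regularity assumptions by tracking homotopy paths to singular endpoints. The endpoints separate the four feasibility types: strictly feasible, feasible but not strictly, weakly infeasible, and strongly infeasible. Facial reduction then gives both optimal values, even when they differ.

Their obstacle is precision. On test problems from [18], they observe cycle numbers $2^{n-3}$ and $2^{n-2}$, and they leave scalability open. The difficulty is not specific to their method, since $k$ steps of facial reduction can turn a residual $\delta$ into an error $\delta^{2^{-k}}$ [26]; see also [2]. Yet the answers to those test problems can be verified with a few small integer matrices. This raises a basic question: *if the answer to a semidefinite program has a short exact proof, can it be found quickly?*

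We answer this for facial reduction certificates over a given real number field $K$ containing the data. If the feasibility type has a certificate of $s$ bits over $K$, we compute the type and a certificate in time polynomial in $s$ and the input length (Theorem 3.5). The same holds for the exact optimal value, attained or not (Theorem 4.2). The algorithm is not told $s$. Thus neither the absence of interior points nor an exponential cycle number is, by itself, an obstacle to polynomial time.

The standard polynomial-time guarantees require known inner and outer balls and return approximate optima [5, 7]. General exact algorithms have exponential bounds [9, 22], as does the search for rational points in [24]. The recent polynomial-time result [27] concerns perturbed data. Certificates for degenerate programs were developed in [13, 19, 23], and [14] solves every program given an exact oracle, but these works give no polynomial bound on the bit cost of finding certificates. Rational rounding has guarantees under strict feasibility [21]. Methods for degenerate instances [4, 6, 11, 16] start from an accurate approximation of a solution, which is the step that can require exponential precision. The methods of [4, 6, 16] already use lattice reduction, to guess the kernel of that solution.

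Our algorithm over $K$ does not approximate a solution. It extracts an integer equation satisfied by all *short* solutions, imposes it, and repeats. This use of Diophantine approximation comes from the work of Grötschel, Lovász, and Schrijver on polyhedra that are not full-dimensional [7, Chap. 6]. Their theory, applied to the convex hull of the short solutions, would already find a single feasible point when a short rational one exists. Weak infeasibility, duality gaps, and exponentially large solutions call for sequences of matrices. To find these, we prove a height bound that lets the search be iterated and nested without compounding bit lengths.

Section 2 develops the rounding procedure. Section 3 treats feasibility types, and Section 4 treats optimal values and unknown fields. Section 5 gives examples, and Section 6 concludes.

## 2. Semidefinite solvers and lattice reduction

### 2.1. Model and tools

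Let $K=\mathbb Q(\alpha)\subset\mathbb R$, where the algebraic integer $\alpha$ is specified by its minimal polynomial and an isolating interval. This description is part of the input. Elements of $K$ are stored by their rational coordinates in the power basis. Subspaces are stored by their defining equations in reduced row echelon form. *Length* means number of bits, and running times refer to the Turing model.

A matrix has *height at most $H$* if all coordinates of its entries are integers of absolute value at most $H$. A matrix of length $s$ has a positive multiple of height at most $2^s$. Unlabeled norms are Euclidean or operator norms.

We use the following known results.

- **(T1)** Arithmetic, sign tests, rational approximation, and Gaussian elimination over $K$ take polynomial time; see [1]. For nonzero $a\in K$, the number $|\log|a||$ is polynomially bounded in the lengths of $a$ and $K$.
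- **(T2)** Given $c\in\mathbb Q^d$ and rational $0<\epsilon<1$, one can compute in polynomial time $g\in\mathbb Z^d$ and an integer $1\le q\le2^{d(d+1)/4}\epsilon^{-d}$ with $\|g-qc\|_\infty\le\epsilon$ [12].
- **(T3)** For a rational semidefinite program with a known interior point and known inner and outer radii, a rational feasible point within $\delta$ of optimal can be computed in polynomial time, for instance by path following [5]. The same holds for minimizing a convex function over a rational box, if it has a known Lipschitz constant and can be evaluated to prescribed accuracy in polynomial time [7, Thm. 4.3.13].
- **(T4)** Suppose a real algebraic number has an integer minimal polynomial of degree at most $h$ with coefficients at most $2^h$ in absolute value. That polynomial can be computed in time polynomial in $h$ from an approximation with polynomially many correct bits [10].

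The next lemma solves the shifted feasibility test of [8], restricted to a box, together with its dual.

**Lemma 2.1.** *Given symmetric $B_1,\dots,B_d\in K^{r\times r}$ and rational $\delta>0$, one can compute in polynomial time rational $z$ and $Z\succeq0$ with $\|z\|_\infty\le1$, $\operatorname{tr}Z=1$, and*

$$\sum_j|\langle B_j,Z\rangle|\le\lambda_{\min}\Big(\sum_jz_jB_j\Big)+\delta.$$

*Proof.* By the minimax theorem, the minimum of the left side over $Z$ equals the maximum of $\lambda_{\min}(\sum z_jB_j)$ over the box. Replace the $B_j$ by rational matrices with total error at most $\delta/4$. This changes each objective by at most $\delta/4$. After bounding their epigraph variables, both problems are bounded semidefinite programs with explicit interior points, built from $z=0$ and $Z=I/r$. Solve each to accuracy $\delta/4$ by (T3). □

### 2.2. Dominating all short solutions

**Theorem 2.2.** *Let $F_1,\dots,F_\ell\in K^{\nu\times\nu}$ be symmetric, let $H\ge1$ be an integer given in binary, and put*

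$$F(z)=\sum_jz_jF_j,\qquad\Sigma=\{u\in\mathbb Z^\ell:\|u\|_\infty\le H,\ F(u)\succeq0\},\qquad Q=2^{\ell^2}(4\ell H)^\ell.$$

*One can compute in polynomial time $z^*\in\mathbb Q^\ell$ such that:*

1. *$F(z^*)\succeq0$;*
2. *$\ker F(z^*)\subset\ker F(u)$ for every $u\in\Sigma$;*
3. *$\ker F(z^*)=\ker F(z')$ for some $z'\in\mathbb Z^\ell$ with $\|z'\|_\infty\le\nu\ell\cdot\ell!\,Q^\ell$.*

The matrix $F(z')$ need not be semidefinite. What matters in item 3 is that the bound does not depend on the entries of the $F_j$.

*Proof.* We maintain a subspace $\Lambda\supset\Sigma$ defined by independent integer equations with coefficients at most $Q$ in absolute value. Initially $\Lambda=\mathbb R^\ell$. Each round either stops or adds an equation.

*Removing the common kernel.* Choose a set $J$ of coordinates that parameterizes $\Lambda$, and write $F(z)=\sum_{j\in J}z_jF_j'$ on $\Lambda$. Let $N=\bigcap_{j\in J}\ker F_j'$. If $N=\mathbb R^\nu$, then $z^*=z'=0$ satisfies the theorem.

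Otherwise, choose a coordinate subspace of dimension $r$ complementary to $N$. Let $B_j$ be the corresponding principal submatrix of $F_j'$, and put $B(z)=\sum_{j\in J}z_jB_j$. On $\Lambda$, the matrix $F(z)$ is congruent to $B(z)\oplus0$. The $B_j$ have no common kernel, so $\sum B_j^2\succ0$. From the determinant and trace of this matrix, we compute rationals $\sigma,\Gamma>0$ of polynomial length with

$$\sum_j\|B_j\|\le\Gamma,\qquad\max_{i,j}|(B_jv)_i|\ge\sigma\|v\|\quad(v\in\mathbb R^r).\tag1$$

Apply Lemma 2.1 with

$$\delta=\frac{\sigma^2}{16\,\Gamma\nu^2H^2Q^2}$$

to obtain $z$ and $Z$. Test exactly whether $B(z)\succ0$.

*Stopping.* If $B(z)\succ0$, let $z^*\in\Lambda$ have free coordinates $z$. Then $F(z^*)\succeq0$ has kernel $N$, which gives items 1 and 2. The polynomial $\det B$ is nonzero and has degree at most $\nu$, so it is nonzero at a point of $\{0,\dots,\nu\}^J$. Lifting that point to $\Lambda$ and clearing denominators by Cramer's rule gives item 3.

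*Adding an equation.* Otherwise $\sum_j|\langle B_j,Z\rangle|\le\delta$. Let $v$ be a column of $Z$ whose diagonal entry is at least $1/r$, so that $\|v\|\ge1/\nu$. For $u\in\Sigma$, we have $B(u)\succeq0$. Since $Z^2\preceq Z$,

$$v^TB(u)v\le\langle B(u),Z^2\rangle\le\langle B(u),Z\rangle\le H\delta.$$

Hence $\|B(u)v\|^2\le\|B(u)\|\,v^TB(u)v\le H^2\Gamma\delta$. By (1), there is an index $i$ for which $w=((B_jv)_i)_{j\in J}$ satisfies $\|w\|_\infty\ge\sigma/\nu$. Therefore

$$\frac{|w^Tu_J|}{\|w\|_\infty}\le\frac{\nu H\sqrt{\Gamma\delta}}{\sigma}=\frac1{4Q}\qquad(u\in\Sigma).$$

Approximate $w/\|w\|_\infty$ entrywise within $1/(4\ell HQ)$ by a rational vector $c$ with $\|c\|_\infty=1$. Then $|c^Tu_J|\le1/(2Q)$ on $\Sigma$.

Apply (T2) with $\epsilon=1/(4\ell H)$. The resulting $q$ and $g$ satisfy $q\le Q$ and $0<\|g\|_\infty\le Q$. For $u\in\Sigma$,

$$|g^Tu_J|\le q|c^Tu_J|+\ell H\epsilon\le\frac34.$$

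As $g^Tu_J$ is an integer, it is zero. We add the equation $g^Tz_J=0$, which lowers $\dim\Lambda$ because the coordinates $z_J$ were free.

There are at most $\ell+1$ rounds. Every equation obeys the same bound $Q$, so one polynomial bounds the cost of every round. □

**Remark 1.** A linear equation $f(z)=0$ can be included in $F$ through the diagonal blocks $f(z)$ and $-f(z)$. An unknown in $K$ is represented by its rational coordinates. If a scalar block $\tau$ is positive at some point of $\Sigma$, item 2 makes it positive at $z^*$. Thus, after homogenization, Theorem 2.2 solves any system of linear equations and matrix inequalities over $K$ that has a solution over $K$ of length at most $\log_2H$.

**Example 2.3.** The inequalities

$$\begin{bmatrix}2\tau&x\\x&\tau\end{bmatrix}\succeq0,\qquad\begin{bmatrix}2x&2\tau\\2\tau&x\end{bmatrix}\succeq0$$

define the ray $x=\sqrt2\,\tau\ge0$. Over $\mathbb Q$, the procedure returns zero, so the added equations can discard real solutions. Over $\mathbb Q(\sqrt2)$, it returns a nonzero point of the ray already for $H=1$.

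## 3. Certifying feasibility

### 3.1. Reducing sequences

For symmetric matrices $Y_1,\dots,Y_k$ of order $\nu$, define

$$N_0=\mathbb R^\nu,\qquad N_j=\{v\in N_{j-1}:w^TY_jv=0\text{ for all }w\in N_{j-1}\}.$$

We call $N_k$ the *terminal space*. The sequence is *reducing* if each $Y_j$ is positive semidefinite as a form on $N_{j-1}$. In that case, $N_j=\{v\in N_{j-1}:v^TY_jv=0\}$. These are the facial reduction sequences of Liu and Pataki [13]. We call a reducing sequence *closed* if $Y_jN_k=0$ for every $j$. For example, a single positive semidefinite matrix is a closed sequence.

**Lemma 3.1.** *Let $\mathcal L$ and $\mathcal L^\perp$ be orthogonal complements in the symmetric matrices, or in those with a fixed block diagonal structure.*

1. *If $X\in\mathcal L$ and $X\succeq0$, then $\operatorname{range}X$ lies in the terminal space of every reducing sequence in $\mathcal L^\perp$.*
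2. *Equality holds for some such $X$ and some reducing sequence, both with real entries.*

*Proof.* If $\operatorname{range}X\subset N_{j-1}$, then $\langle Y_j,X\rangle=0$ forces $\operatorname{range}X\subset N_j$. This proves item 1. Item 2 is the facial reduction theorem [3, 13]. □

A naive estimate multiplies the length of $N_j$ by a polynomial factor at each step. The next lemma rules out such growth. Its first part uses a hierarchy of scales like the one studied by Pataki and Touzov [20].

**Lemma 3.2.** *For symmetric $Y_1,\dots,Y_k$, put*

$$Y(t)=\sum_{j=1}^kt^{3^{k-j}}Y_j.$$

1. *If the sequence is closed, then $Y(t)\succeq0$ and $\ker Y(t)=N_k$ for all large $t$.*
2. *If all $Y_j$ have entries in $K$ and height at most $H$, then $N_k$ has length polynomial in $\nu$, $k$, $\log H$, and the length of $K$. This holds whether or not the sequence is reducing.*

*Proof.* Choose an invertible matrix $R=[R_1\ \cdots\ R_{k+1}]$ such that the columns of $R_j,\dots,R_{k+1}$ span $N_{j-1}$. Empty blocks are allowed. Each $D_j=R_j^TY_jR_j$ is nonsingular. Put $w_j=3^{k-j}$ for $j\le k$ and $w_{k+1}=0$, and let $\Delta(t)$ be block diagonal with blocks $t^{-w_j/2}I$. We claim that

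$$\Delta(t)R^TY(t)R\Delta(t)\longrightarrow D_1\oplus\cdots\oplus D_k\oplus0\qquad(t\to\infty).\tag2$$

Consider the contribution of $Y_j$ to block $(a,b)$ with $a\le b$. If $a\ge j$, it vanishes unless $a=b=j$, in which case it is $D_j$. If $a<j$, it carries the exponent $w_j-(w_a+w_b)/2\le-w_j/2$. This proves (2).

For a closed sequence, each $D_j$ is positive definite, and the last block row and column vanish for every $t$. Item 1 follows.

For item 2, let $r=\nu-\dim N_k$, which we may assume is positive, and let $\omega=\sum_jw_j\operatorname{rank}D_j$. The first $r$ rows of $R^{-1}$ span $N_k^\perp$. Let $\pi_I$ denote their minor on a column set $I$.

Among all products of $r$ diagonal entries of $\Delta(t)^{-1}$, the product of the first $r$ has strictly largest exponent, namely $\omega/2$. Hence (2) and the Cauchy–Binet formula give

$$t^{-\omega}\det Y(t)_{I,J}\longrightarrow\gamma\,\pi_I\pi_J,\qquad\gamma=\prod_j\det D_j\ne0,$$

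for all $r$-element sets $I$ and $J$. Thus $\gamma\pi_I\pi_J$ is the coefficient of $t^\omega$ in the polynomial $\det Y(t)_{I,J}$. It is a signed sum of at most $r!\,k^r$ products of $r$ entries of the $Y_j$, so it has polynomial length.

Each nonzero entry of the reduced row echelon form defining $N_k$ is a ratio $\pm\pi_J/\pi_I$. Up to sign, this is a ratio of two of these coefficients. □

Applying item 2 to each prefix shows that a sequence over $K$ can be verified in polynomial time.

**Remark 2.** Closed sequences capture every choice of exponents. Suppose $\sum_jt^{a_j}Y_j\succeq0$ for all large $t$, where $a_1>\cdots>a_k$ are real. On $N_{j-1}$, the forms $Y_1,\dots,Y_{j-1}$ vanish, so $Y_j$ is positive semidefinite there. The whole sum vanishes as a form on $N_k$ and therefore annihilates $N_k$. Since distinct powers of $t$ are linearly independent, every $Y_j$ annihilates $N_k$.

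### 3.2. Searching for sequences

**Theorem 3.3.** *Given a space $\mathcal L$ of symmetric $\nu\times\nu$ matrices defined over $K$ and an integer $H$, one can compute in polynomial time a reducing sequence in $\mathcal L$ over $K$ whose terminal space $\widehat N$ has these properties:*

1. *$\widehat N$ lies in the terminal space of every reducing sequence in $\mathcal L$ of height at most $H$.*
2. *The length of $\widehat N$ is bounded by a polynomial in $\nu$, $\log H$, and the length of $K$, independently of $\mathcal L$.*

*Proof.* Start with the empty sequence. Let the columns of $R$ be the basis of its current terminal space obtained from the echelon form. Apply Theorem 2.2 to the system

$$Y\in\mathcal L,\qquad R^TYR\succeq0,$$

with the coordinates of $Y$ as unknowns and the same $H$ at every step. If the resulting $Y^*$ has $R^TY^*R\ne0$, append it and repeat. Stop otherwise, or when the terminal space is zero. At most $\nu$ matrices are appended.

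By item 3 of Theorem 2.2, each appended $Y^*$ has a companion $Y'$ with

$$\ker R^TY'R=\ker R^TY^*R.$$

The logarithm of the height of $Y'$ is bounded by a fixed polynomial in $\nu$, $\log H$, and $[K:\mathbb Q]$. The companions define the same spaces $N_j$ as the computed sequence. Lemma 3.2 therefore bounds the lengths of all these spaces by one polynomial. This proves item 2 and the time bound.

At termination, item 2 of Theorem 2.2 shows that every $Y\in\mathcal L$ of height at most $H$ that is positive semidefinite on $\widehat N$ vanishes as a form on $\widehat N$. Consider any reducing sequence $Y_1,\dots,Y_k$ in $\mathcal L$ of height at most $H$. If $\widehat N\subset N_{j-1}$, then $Y_j$ vanishes on $\widehat N$, so $\widehat N\subset N_j$. Induction gives item 1. □

**Theorem 3.4.** *With the same input, one can compute in polynomial time a closed sequence in $\mathcal L$ over $K$ whose terminal space lies in that of every closed sequence in $\mathcal L$ of height at most $H$.*

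*Proof.* Put $V_0=0$. Apply Theorem 3.3 to

$$\mathcal L_i=\{Y\in\mathcal L:YV_i=0\},$$

and call the resulting terminal space $V_{i+1}$. Every term of the computed sequence annihilates $V_i$, so $V_i\subset V_{i+1}$. Equality occurs within $\nu+1$ iterations, and the sequence is then closed. Item 2 of Theorem 3.3 bounds the lengths of all $V_i$ uniformly, so the total time is polynomial.

Let $N$ be the terminal space of a closed sequence in $\mathcal L$ of height at most $H$. If $V_i\subset N$, that sequence lies in $\mathcal L_i$, and h$\vphantom{}$ence $V_{i+1}\subset N$. The claim follows by induction. □

### 3.3. The four feasibility types

Homogenize (SDP-P) using

$$\mathcal P=\{X\oplus\tau:\langle A_i,X\rangle=\tau b_i\text{ for all }i\},\qquad\mathcal D=\Big\{\Big(\sum_iy_iA_i\Big)\oplus(-b^Ty):y\in\mathbb R^m\Big\}.$$

These are orthogonal complements among the matrices with diagonal blocks of orders $n$ and $1$. Let $e$ be the last unit vector of $\mathbb R^{n+1}$.

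The problem is feasible exactly when $\mathcal P$ contains a positive semidefinite matrix with positive last diagonal entry. It is strongly infeasible exactly when $\mathcal D$ contains one, and it is weakly infeasible when neither does [15].

| Claim | Sequence | Condition on its terminal space $T$ |
|---|---|---|
| strictly feasible | reducing, in $\mathcal P$ | $T=0$ |
| not strictly feasible | reducing, in $\mathcal D$ | $T\ne\mathbb R^{n+1}$ |
| feasible | closed, in $\mathcal P$ | $T\perp e$ |
| infeasible | reducing, in $\mathcal D$ | $T\perp e$ |
| strongly infeasible | closed, in $\mathcal D$ | $T\perp e$ |
| not strongly infeasible | reducing, in $\mathcal P$ | $T\perp e$ |

*Table 1. Certificates for (SDP-P).*

Rows 1, 3, and 5 are valid by Lemma 3.2, and the other rows by Lemma 3.1. Conversely, every true claim has a real certificate. A single matrix suffices for rows 1, 3, and 5, and Lemma 3.1 supplies the rest. Existence of a certificate with a given number of terms is a first-order statement, so there is also one over some real number field containing $K$.

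A *type certificate* is one of the following:

- row 1, for strict feasibility;
- rows 2 and 3, for feasibility that is not strict;
- rows 4 and 6, for weak infeasibility;
- row 5, for strong infeasibility.

By (A1), $S$ determines $y$ in (SDP-D). Linear algebra therefore rewrites (SDP-D) in the form (SDP-P), with variable $S$ and objective $-b^Ty$ up to a constant. We define its certificates through this form.

**Theorem 3.5.** *There is a deterministic algorithm for (SDP-P) or (SDP-D), with data in $K$ satisfying (A1), whose output is always the correct feasibility type together with a type certificate over $K$. If a type certificate of length $s$ exists over $K$, the algorithm halts in time polynomial in $s$ and the input length. It is not given $s$.*

*Proof.* For $h=1,2,4,\dots$, apply Theorems 3.3 and 3.4 to both $\mathcal P$ and $\mathcal D$ with $H=2^h$. Stop as soon as the four computed sequences contain a type certificate.

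Multiplying terms by positive numbers does not change the spaces $N_j$. So once $h\ge s$, the assumed certificate can be taken to have height at most $H$. The computed terminal spaces then lie in the corresponding terminal spaces of that certificate. Every condition in Table 1 is preserved when $T$ shrinks, so the algorithm stops. □

## 4. Computing optimal values

Infeasibility, which means $\overline p=\infty$, is certified and found as in Section 3. We now treat feasible problems, using the double facial reduction of Lourenço, Muramatsu, and Tsuchiya [14].

### 4.1. Value certificates

A *value certificate* has three parts.

**(V1)** A reducing sequence in $\mathcal D$ with terminal space $N\oplus\mathbb Re$, where $N\subset\mathbb R^n$, and a closed sequence in $\mathcal P$ whose terminal space is $(N\oplus\mathbb Re)^\perp$.

**(V2)** A reducing sequence, possibly empty, in

$$\mathcal R=\{Z:\operatorname{range}Z\subset N,\ \langle C,Z\rangle=0,\ \langle A_i,Z\rangle=0\text{ for all }i\}.$$

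Write $W$ for its terminal space, which contains $N^\perp$.

**(V3)** A symmetric matrix $X_0$ that has range in $N$, is positive semidefinite on $W$, and satisfies one of the following:

- (a) $\langle A_i,X_0\rangle=b_i$ for all $i$, and there is an accompanying vector $y$ such that $\langle C,X_0\rangle=b^Ty$ and $C-\sum y_iA_i$ is positive semidefinite on $N$;
- (b) $\langle A_i,X_0\rangle=0$ for all $i$, and $\langle C,X_0\rangle<0$.

**Lemma 4.1.** *A value certificate proves $\overline p=b^Ty$ in case (a) and $\overline p=-\infty$ in case (b). Every feasible problem with data in $K$ has a value certificate over some real number field.*

*Proof.* By (V1), every feasible matrix has range in $N$, and some feasible $X^\circ$ has range exactly $N$. In case (a), it follows that $\overline p\ge b^Ty$.

Put $X_\theta=(1-\theta)X_0+\theta X^\circ$ for $0<\theta<1$ in case (a), and $X_\theta=X^\circ+\theta X_0$ for $\theta>0$ in case (b). Appending $X_\theta$ to (V2) gives a closed sequence with terminal space $N^\perp$. Dividing the curve of Lemma 3.2 by $t$ yields a positive semidefinite matrix in $X_\theta+\mathcal R$. It is feasible and has objective value $\langle C,X_\theta\rangle$. Letting $\theta\to0$ or $\theta\to\infty$ proves the first assertion.

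For existence, Lemma 3.1 gives (V1). Apply that lemma again, in the symmetric forms on $N$, to the span of the restrictions of $C,A_1,\dots,A_m$. It gives (V2) and a form $P\succeq0$ in this span with range $W\cap N$.

Let $\mathcal K$ be the cone of symmetric matrices that have range in $N$ and are positive semidefinite on $W$. Its image under

$$\Phi(X)=(\langle A_1,X\rangle,\dots,\langle A_m,X\rangle,\langle C,X\rangle)$$

is closed. Indeed, a bound on $\Phi(X)$ bounds $\langle P,X\rangle$, and hence the block of $X$ on $W\cap N$. The other entries are unrestricted and contribute a linear subspace to the image.

The argument with $X_\theta$ shows that $\overline p=\inf\{\beta:(b,\beta)\in\Phi(\mathcal K)\}$. If $\overline p$ is finite, closedness gives $X_0$. Strong duality for the strictly feasible problem on $N$ gives $y$, so (a) holds. If $\overline p=-\infty$, the closed cone $\Phi(\mathcal K)$ contains $(0,-1)$, so (b) holds. A real certificate yields an algebraic one as before. □

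### 4.2. Solving over a given field

**Theorem 4.2.** *Suppose (SDP-P) or (SDP-D) has data in $K$ satisfying (A1) and has a value certificate of length $s$ over $K$. Its exact optimal value and a value certificate can be computed in time polynomial in $s$ and the input length, without knowledge of $s$.*

*Proof.* For $h=1,2,4,\dots$, put $H=2^h$ and proceed as follows.

1. Apply Theorem 3.3 to $\mathcal D$ and Theorem 3.4 to $\mathcal P$. Continue only if the results form (V1).
2. Apply Theorem 3.3 to $\mathcal R$, obtaining (V2) with terminal space $\widehat W$.
3. Apply Theorem 2.2 to each case of (V3), with $\widehat W$ in place of $W$.

In case (a), step 3 uses the homogeneous system

$$\operatorname{range}X_0\subset N,\quad\langle A_i,X_0\rangle=\tau b_i,\quad\langle C,X_0\rangle=b^Ty,$$

$$X_0\succeq0\text{ on }\widehat W,\quad\tau C-\sum_iy_iA_i\succeq0\text{ on }N,\quad\tau\ge0.$$

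In case (b), the scalar block is $-\langle C,X_0\rangle\ge0$. If the scalar block of either result is positive, we have a value certificate, after dividing by $\tau$ in case (a).

Suppose $h\ge s$. The computed terminal spaces in step 1 lie in those of the assumed certificate. They cannot be smaller, by Lemmas 3.1 and 3.2. So step 1 succeeds with the same $N$. Step 2 gives $\widehat W\subset W$, and the assumed part (V3) remains valid for $\widehat W$. By Remark 1, step 3 succeeds. □

Applying this to both problems computes the duality gap exactly, under the corresponding assumptions on their certificates.

### 4.3. Finding the field

Rational data can have irrational optimal solutions and even irrational minimal faces [25]. We give one result for each phenomenon. In both, certificate length includes the description of the field.

**Theorem 4.3.** *Let the data be rational and satisfy (A1), and let $\overline p$ be finite. Suppose there is a value certificate of length $s$ in which (V1) and (V2) are rational and (V3) is written in the power basis of $\mathbb Q(\overline p)$. Then $\overline p$ and a value certificate can be computed in time polynomial in $s$ and the input length, without being given the field or $s$.*

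*Proof.* For $h=1,2,4,\dots$, carry out steps 1 and 2 above over $\mathbb Q$. Assume that $h$ exceeds a sufficiently large fixed polynomial in $s$ and the input length.

Let $\Pi_N$ and $\Pi$ be the orthogonal projectors onto $N$ and $\widehat W$. Take $(X_0,y)$ from the assumed certificate. The matrix $S_N=\Pi_N(C-\sum y_iA_i)\Pi_N$ is positive semidefinite and orthogonal to $\mathcal R$. By Lemma 3.1, its range lies in $\widehat W$. Moreover, $\operatorname{tr}S_N\le2^h$.

If $X$ has range in $N$ and satisfies the equality constraints, then $\langle C,X\rangle-\overline p=\langle S_N,\Pi X\Pi\rangle$. On this affine space, it follows that

$$\langle C,X\rangle+2^h\max\{0,-\lambda_{\min}(\Pi X\Pi)\}\ge\overline p,$$

with equality at $X_0$. Parameterize the space by a subset of the entries of $X$, and restrict them to $[-2^h,2^h]$. Minimizing the left side by (T3) approximates $\overline p$ to any polynomial number of bits.

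Now (T4) gives the minimal polynomial of $\overline p$, and the approximation identifies the correct real root. Multiplying $\overline p$ by the leading coefficient gives an integral generator of $K=\mathbb Q(\overline p)$. Step 3 succeeds over this field.

For smaller $h$, discard any attempt that fails. All outputs are verified certificates, so an incorrect guess cannot produce a wrong answer. □

For an irrational face, we pay an exponential price, but only from the first irrational reduction onward.

**Theorem 4.4.** *Let the data be rational and satisfy (A1). Suppose that, over some real number field, there are a feasible $X^\circ$ and a reducing sequence $Y_1,\dots,Y_k$ in $\mathcal D$ with terminal space $\operatorname{range}(X^\circ\oplus1)$, of total length $s$. If $Y_1,\dots,Y_{k-d}$ are rational, then an exactly feasible algebraic point can be computed in time polynomial in $s$, $2^d$, and the input length. The field, $s$, and $d$ need not be given.*

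*Proof.* For $L=1,2,4,\dots$ and every $1\le h\le L$, we make the attempt described below. We show that it succeeds when $h$ exceeds a fixed polynomial in $s$ and the input length, and $L\ge2^d\operatorname{poly}(h)$.

Put $\nu=n+1$, $R=2^h$, and $r=\dim N_k$. Let $\Pi_j$ be the orthogonal projector onto $N_j$. By Lemma 3.2 and (T1), for such $h$ we have

$$\|Y_j\|_F\le R,\qquad\Pi_{j-1}Y_j\Pi_{j-1}\succeq R^{-1}(\Pi_{j-1}-\Pi_j).$$

Also, a multiple of $X^\circ\oplus1$ has Frobenius norm at most $R$ and all nonzero eigenvalues at least one.

Theorem 3.3, applied to $\mathcal D$ over $\mathbb Q$ with $H=2^h$, gives $N_k\subset\widehat N\subset N_{k-d}$. On the matrices of $\mathcal P$ with range in $\widehat N$, consider the concave function

$$\psi(X)=\sum_i\min\{\lambda_i(X),1\}-\nu2^L\max\{0,-\lambda_{\min}(X),\|X\|_F-R\}.$$

Its maximum over the box of free entries in $[-R,R]$ is at least $r$. For a tolerance $\eta=2^{-\operatorname{poly}(h)}$, (T3) gives $X$ with $\psi(X)\ge r-\eta$. With $\delta=2^{-L}$, this implies $\lambda_{\min}(X)\ge-\delta$ and $\|X\|_F\le R+\delta$.

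We apply Sturm's error bound argument [26] to the last $d$ steps. Put

$$X^+=X+\delta\Pi_{k-d}\succeq0,\qquad\epsilon_j=\delta+\operatorname{tr}((I-\Pi_j)X^+),\qquad\kappa=\nu+4R.$$

Since $\|(I-\Pi_j)X^+\|_F^2\le\|X^+\|\epsilon_j\le3R\epsilon_j$,

$$\|X-\Pi_jX^+\Pi_j\|_F\le\kappa\sqrt{\epsilon_j}.$$

Using $\langle Y_j,X\rangle=0$, we obtain

$$\epsilon_{k-d}=\delta,\qquad\epsilon_j\le\epsilon_{j-1}+R^2\kappa\sqrt{\epsilon_{j-1}}\quad(j>k-d).$$

For $L\ge2^d\operatorname{poly}(h)$, the matrix $X$ is therefore within $\eta$ of a positive semidefinite matrix with range in $N_k$. Its lowest $\nu-r$ eigenvalues have absolute value at most $\eta$. The inequality $\psi(X)\ge r-\eta$ forces the others to be at least $1-\nu\eta$, and their eigenvectors lie within $2\eta$ of $N_k$. Consequently,

$$\|X^2(X^2+\eta I)^{-1}-\Pi_k\|=O(\nu\eta).$$

List the entries of $\Pi_k$ as $a_1,\dots,a_{\nu^2}$. They generate a field $K$ of degree at most $s$. Two distinct embeddings of $K$ agree on $\theta_c=\sum_ic^ia_i$ for at most $\nu^2$ values of $c$. Thus some positive integer $c\le\nu^2s^2+1$ gives a primitive element. By (T1), its minimal polynomial, and the coordinates of $\Pi_k$ in its power basis, have length polynomial in $s$ and $\nu$. We try all $c\le\nu^2h^2+1$, choosing $\eta$ small enough for (T4), and rescale each candidate to an algebraic integer.

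The matrices of $\mathcal P$ with range in $N_k$ form a space defined over $K$ by equations of polynomial length. Rounding the free entries of $X^\circ\oplus1$ to rationals of polynomial length preserves positive definiteness on $N_k$. Hence there is a feasible point over $K$ of length polynomial in $s$ and the input length. Remark 1 finds a feasible point over this field. Every output is checked exactly. □

## 5. Examples

### 5.1. Sums of squares

Small coefficients are known to permit an approximate search for sums-of-squares proofs, and exponentially long coefficients can be necessary [17]. Theorem 2.2 gives an exact search, even when every Gram matrix is singular.

**Corollary 5.1.** *Let $p\in K[x_1,\dots,x_n]$ have degree $2d$. Suppose it has a decomposition $p=\sum_jc_jq_j^2$ over $K$, with $c_j\ge0$, of length $s$. Then such a decomposition can be computed in time polynomial in $s$, $\binom{n+d}{d}$, and the input length.*

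*Proof.* The decomposition gives a Gram matrix of polynomial length. Remark 1 finds a positive semidefinite Gram matrix over $K$, and symmetric Gaussian elimination gives the weighted squares. □

### 5.2. Duality gaps and weak infeasibility

Let $E_{ij}$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere, and put $E_i=E_{ii}$. For $n\ge3$, Pataki's single-sequence families [18, Exs. 2 and 3] have

$$A_1=E_1,\qquad A_i=E_i+E_{i-1,n}\ \ (2\le i\le n-2),\qquad A_{n-1}=\pm E_{n-1}+E_{n-2,n},$$

with $b=(0,\dots,0,1)$ and $C=I-E_n$. The sequence $A_1\oplus0,\dots,A_{n-2}\oplus0$ is reducing in $\mathcal D$ and confines feasible matrices to their last two rows and columns.

For the plus sign, $X^\circ=E_{n-1}+E_n$ completes (V1). Taking (V2) empty, $X_0=X^\circ$, and $y=(0,\dots,0,1)$ certifies $\overline p=1$.

For the minus sign, appending $(-A_{n-1})\oplus1$ certifies infeasibility. The sequence $E_n\oplus0,\ E_{n-2,n}\oplus2$ in $\mathcal P$ certifies that the infeasibility is weak.

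For either sign, $E_n$ confines dual slack matrices to their first $n-1$ rows and columns, and $C$ is a slack matrix with this range. The dual objective equals $-S_{n-2,n}$, which vanishes on this face. This certifies $\overline d=0$.

Now disguise an instance by an invertible rational congruence and an invertible rational recombination of its equations. The certificates transform with the data, and their lengths remain polynomial in $n$ and the lengths of the two transformations. Theorems 3.5 and 4.2 solve the disguised instance within a polynomial in these quantities, without being told the transformations.

Likewise, Theorem 3.5 runs in polynomial time on any family of weakly infeasible problems generated together with integer sequences of polynomial length, as in the constructions of [13, 19].

### 5.3. Exponentially long solutions

Consider Khachiyan's system

$$x_1-2\ge0,\qquad\begin{bmatrix}x_{i+1}&x_i\\x_i&1\end{bmatrix}\succeq0\quad(i=1,\dots,m-1).$$

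Every solution has $x_m\ge2^{2^{m-1}}$. Homogenize with a variable $\tau$ and a block $\tau\ge0$. The coefficient matrices of $x_m,x_{m-1},\dots,x_1,\tau$, in this order, form a reducing sequence of height at most two with terminal space zero.

Theorem 3.5 therefore certifies strict feasibility in polynomial time, including after a rational disguise of polynomial length. Pataki and Touzov [20] use such structure to describe large solutions symbolically. Here, a symbolic solution is found whenever there is one with short coefficients over $K$, whatever its exponents (Remark 2).

## 6. Conclusion

Over a given real number field, facial reduction certificates for feasibility types and optimal values can be found in time polynomial in the input length and their shortest length. Only well-posed auxiliary programs are solved, and each is solved to polynomial precision. The algorithms have not been implemented, and we have not optimized the exponents.

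Two limitations remain. A shortest certificate may be exponentially long, and the required field may be unknown. Section 4.3 treats unknown fields only under its stated hypotheses, and Theorem 4.4 produces feasible points rather than certificates of infeasibility.
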